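# Transfer is paid for by forgetting: a reciprocity law for task-dependent gating in continual learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharing units between similar tasks allows knowledge transfer, while separating them protects old knowledge. This tradeoff has been computed for particular gating schemes, which leaves open whether a better scheme could remove it. We answer this question in the linear teacher-student model with latent structure, for gradient descent on arbitrary task-dependent linear features and any number of tasks. We first prove a conservation law: as transfer approaches its optimal value, forgetting becomes at least as large as transfer. Within this class, the only escape is a large dynamic range $\Lambda$ of plasticity. Coming within $\varepsilon$ of both optimal transfer and perfect retention requires $\Lambda=(1/\varepsilon)^{\Theta(1/\varepsilon)}$, and at least that many gradient steps at a fixed learning rate. We then determine the optimal forgetting at intermediate levels of transfer. It is of order $\Lambda^{-2/k}$, where the integer $k$ jumps at thresholds set by readout similarity. Finally, activity gating alone needs $(1/\varepsilon)^{\Omega(1/\varepsilon)}$ units to meet both goals, whereas activity and plasticity gating together need only $O(1/\varepsilon)$ units per task and latent dimension.

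## 1 Introduction

A network that learns tasks in sequence should use old tasks to do well on new ones, and it should keep the old ones. Neural networks often fail at the second goal [1], and the usual remedies tend to sacrifice the first. A similar tension is seen in people, where those who transfer more also suffer more interference [2].

Hiratani [3] made this tension explicit in a teacher-student model with feature similarity $\rho_a$ and readout similarity $\rho_b$. For two tasks and random gates of density $\alpha$, the transfer and retention performance are

$$
\alpha\rho_a(2\rho_b-\alpha\rho_a)\qquad\text{and}\qquad 1-\alpha^2\rho_a^2\left(\alpha^2\rho_a^2-2\alpha\rho_a\rho_b+1\right).
$$

Sparse gates therefore gain retention and lose transfer. Adaptive gates soften the tradeoff, and plasticity gating has no effect in the wide limit. These results concern a few schemes among many. A long task sequence also permits drifting, clustered or hierarchical gates, real-valued gains, rotations, and schedules of regularization. Can any of them achieve both goals?

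We treat all these schemes at once. Their common property is *reciprocity*: one kernel block carries both the influence of an earlier task on a later one and the influence in the opposite direction. The two influences differ only through the plasticity of the two tasks. We call the ratio of the largest to the smallest plasticity the range $\Lambda$.

For bounded range, optimal transfer forces transfer and retention to sum to at most one (Theorem 1). For large range, the least possible forgetting is a power of $\Lambda$. Its exponent falls through the values $2,1,\frac23,\frac12,\dots$ as more transfer is demanded (Theorem 3). The constants do not depend on the number of tasks or on any dimension. Plasticity gating breaks reciprocity, and although it is ineffective alone, adding it to activity gating reduces the required width from superexponential to linear in $1/\varepsilon$ (Theorem 5).

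## 2 Related works

Riemer et al. [4] framed continual learning as a tradeoff between transfer and interference, and emphasized its symmetry in time. Musslick et al. [5] studied a related tradeoff between shared representations and multitasking. Transfer or forgetting has been computed as a function of task similarity for two-layer networks [6], kernel regression [7] and the latent model [3]. Li and Hiratani [8] expressed the final error of the ungated latent model, for any number of tasks, through the triangular part of the similarity matrix. Our Eq. (3) is a version of their calculation. These works study given learners, whereas we optimize over all task-dependent features.

Evron et al. [9] bounded worst-case forgetting when the tasks have a common solution. Chen et al. [10] proved memory lower bounds for continual learning. Störk [11] derived an error floor for a single head when tasks conflict on shared features. The obstruction found here is different. It persists when task identity is given, the width is unlimited, and one weight matrix fits every task exactly.

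Reading frozen old weights while training new ones is the idea of progressive networks and PackNet [12, 13], and it was recently applied to recurrent networks [14]. Our upper bound in Theorem 5 uses this idea. The new part is the proof that activity gating cannot imitate it efficiently. Our proofs also borrow the "small norm plus small rank" method from the theory of Toeplitz matrices [15].

## 3 Teacher-student model with arbitrary task-dependent features

**Tasks.** Following [3], task $t=1,\dots,T$ has inputs $x=A_ts\in\mathbb R^{N_x}$ and targets $B_ts\in\mathbb R^{N_y}$, where $s\sim\mathcal N(0,I_{N_s})$. The readouts $B_t$ are independent of the full-column-rank matrices $A_t$. Let $b_t\in\mathbb R^{N_s}$ be a row of $\sqrt{N_s}B_t$. We assume that every row is a stationary sequence of the form

$$
b_t=\sigma\sum_{j\ge0}f_j\,\xi_{t-j},\qquad f_0=1,\qquad \sigma^2\sum_j f_j^2=1,\qquad 0<\sigma<1. \tag{1}
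$$

Here the $\xi_t$ are centered and uncorrelated with identity covariance. We assume that $\sum_j j|f_j|<\infty$ and that $\sum_j f_jz^j$ has no zero in the closed unit disc.

The *Markov case* is $f_j=\rho_b^j$ with $0<\rho_b<1$, so that $\sigma^2=1-\rho_b^2$. It includes the process of [3], which keeps each entry with probability $\rho_b$ and otherwise resamples it. Constants $c,C>0$ depend only on $(f_j)$ unless stated otherwise.

**Learners.** On task $t$ the student outputs $W\Psi_tx$. The matrices $\Psi_t$ are arbitrary and may depend on all past and future $A_u$, but not on the readouts. (Appendix A relaxes the last restriction.) Put $\Phi_t=\Psi_tA_t$ and $K_{tu}=\Phi_t^\top\Phi_u$. A *gradient learner* starts at $W_0=0$ and updates

$$
W_t=W_{t-1}+(B_t-W_{t-1}\Phi_t)\,\Gamma_t\Phi_t^\top . \tag{2}
$$

The plasticity $\Gamma_t$ is positive definite, does not depend on the readouts, commutes with $K_{tt}$, and satisfies $\|I-K_{tt}\Gamma_t\|\le1$. The *range* of the learner is

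$$
\max_t\lambda_{\max}(\Gamma_t)\big/\min_t\lambda_{\min}(\Gamma_t).
$$

This covers the following procedures.

- **Training to convergence.** Here $\Gamma_t=K_{tt}^{-1}$, and its value on $\ker K_{tt}$ is immaterial. The range is the ratio of the extreme nonzero eigenvalues of the $K_{tt}$.
- **Euclidean weight regularization.** Here $\Gamma_t=(K_{tt}+\lambda_tI)^{-1}$, for any schedule $\lambda_t$.
- **At most $\tau$ gradient steps per task.** With a common learning rate $\eta\le1/\max_t\|K_{tt}\|$ and $1\le\tau_t\le\tau$ steps, $\Gamma_t=\eta\sum_{j<\tau_t}(I-\eta K_{tt})^j$. The range is at most $\tau$, whatever the features are.

Our lower bounds use only $K$ and $\Gamma$. They therefore also apply to any fixed nonlinear kernel, such as the tangent kernel of a deep gated network, when task $t$ consists of $N_s$ inputs with labels $b_t$.

**Performance.** Let $\epsilon_t[W]=\|B_t-W\Phi_t\|_F^2/N_y$. Averaging the two measures of [3] over tasks gives

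$$
\Delta\epsilon_{TF}=1-\frac1T\sum_t\mathbb E\,\epsilon_t[W_{t-1}],\qquad
\Delta\epsilon_{RT}=1-\frac1T\sum_t\mathbb E\,\epsilon_t[W_T],
$$

where the expectation is over the readouts. No linear prediction from earlier tasks has transfer above $\Delta^*=1-\sigma^2$. For Gaussian readouts and for the resampling process the conditional mean is linear, so $\Delta^*$ bounds every algorithm. In the Markov case $\Delta^*=\rho_b^2$. We write

$$
\delta=\Delta^*-\Delta\epsilon_{TF},\qquad \varphi=1-\Delta\epsilon_{RT}
$$

for the *transfer shortfall* and the *forgetting*. The first task receives no transfer, so $\delta\ge\Delta^*/T$.

## 4 Conservation of transfer and retention

We first consider learners whose transfer is nearly optimal.

**Theorem 1.** *Every gradient learner with range at most $\Lambda$ satisfies*

$$
\text{(a)}\qquad \Delta\epsilon_{TF}+\Delta\epsilon_{RT}\le1+C\big(\delta\log(e\Lambda)\big)^{1/3},
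$$

$$
\text{(b)}\qquad \varphi\ge c\,\Lambda^{-C\delta}\quad\text{whenever }\delta\le c .
$$

The proof is in Appendix B. An ideal learner would have $\Delta\epsilon_{TF}+\Delta\epsilon_{RT}=1+\Delta^*$. Part (a) says that at bounded range, a learner approaching optimal transfer does no better on this sum than one that uses separate units for every task. The effect needs a long sequence: with two tasks and $\alpha=\rho_b/\rho_a$, the formulas in Section 1 sum to $1+\rho_b^4$.

In the Markov case both parts are matched by *nested gating*. Tasks are divided into groups of $k+1$. Within a group, each gate keeps a fraction $\rho_b/\rho_a$ of the previous gate and is $\Lambda^{1/k}$ times larger. Appendix D.1 shows that

$$
\delta=\rho_b^2\,\frac{\lceil T/(k+1)\rceil}{T},\qquad \varphi\le\rho_b^2\,\Lambda^{-2/k}. \tag{N}
$$

Binary gates attain this in the wide limit when $\rho_b\le\rho_a$. General linear features attain it for every $\rho_a$. Taking $\Lambda=1$ and $k+1=T$ shows that the constant $1$ in (a) is sharp.

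**Corollary 2.** *In the Markov case, let $\varepsilon$ be small and $T\ge2/\varepsilon$. The least range with which a gradient learner achieves $\delta\le\varepsilon$ and $\varphi\le\varepsilon$ is $(1/\varepsilon)^{\Theta(1/\varepsilon)}$. In particular, gradient descent at a common learning rate $\eta\le1/\max_t\|K_{tt}\|$ needs $(1/\varepsilon)^{\Omega(1/\varepsilon)}$ steps on some task.*

*Proof.* Theorem 1(b) gives $\log\Lambda\ge\log(c/\varepsilon)/(C\varepsilon)$. For the converse, use (N) with $k+1=\lceil2/\varepsilon\rceil$ and $\Lambda=\varepsilon^{-k/2}$. ∎

## 5 Optimal forgetting at intermediate transfer

### 5.1 Arbitrary features

We next fix a lower target for transfer and ask how fast forgetting can decrease with the range. The answer is given by a prediction problem that involves no features.

A *$k$-level hierarchy* splits the latent space of each task into $k$ orthogonal subspaces, some possibly zero, called levels $1,\dots,k$. The component of $b_t$ at level $a$ may be predicted only from components of earlier tasks at levels less than $a$. Let $\Delta_k$ be the largest transfer achievable by linear prediction under some $k$-level hierarchy. Then $0=\Delta_1\le\Delta_2\le\dots\le\Delta^*$.

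**Theorem 3.** *Fix $k\ge1$ and $\beta>0$. There are constants $c,C,\Lambda_0>0$, depending only on $k$, $\beta$ and $(f_j)$, with the following properties.*

*(a) Every gradient learner with range at most $\Lambda$ and $\Delta\epsilon_{TF}\ge\Delta_k+\beta$ has $\varphi\ge c\,\Lambda^{-2/k}$.*

*(b) For every $\Lambda\ge\Lambda_0$, some gradient learner with range at most $\Lambda$, trained to convergence, has $\Delta\epsilon_{TF}=\Delta_{k+1}$ and $\varphi\le C\Lambda^{-2/k}$.*

Hence, for every target $\Delta\in(\Delta_k,\Delta_{k+1}]$,

$$
\inf\{\varphi:\ \Delta\epsilon_{TF}\ge\Delta,\ \text{range}\le\Lambda\}=\Theta\big(\Lambda^{-2/k}\big).
$$

The proof is in Appendix C. Intuitively, a task can read an earlier task without damaging it only if it is much less plastic. Exceeding $\Delta_k$ requires knowledge to pass through $k$ successive links. These links share the total range, so one of them has a plasticity ratio of at most $\Lambda^{1/k}$.

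### 5.2 Activity gating

In the Markov case we can locate the thresholds (Appendix C.4).

**Proposition 4.** *In the Markov case,*

$$
\frac{\rho_b^2(1-\rho_b^2)}{k}\le\Delta^*-\Delta_k\le\rho_b^2\,\frac{\lceil T/k\rceil}{T}.
$$

*If $N_s=1$ and $k\rho_b^{2(k-1)}\le1$, the lower bound improves to $\rho_b^2/k$. The latter condition holds for all $k$ when $\rho_b^2\le\frac12$.*

Consider activity gating trained to convergence in the wide limit of [3], with gate densities $\alpha_t$ and any pattern of overlaps. Every $K_{tu}$ is then a multiple of the identity. The network thus performs exactly like a learner with $N_s=1$ and range $\alpha_{\max}/\alpha_{\min}$.

Suppose that $\rho_b\le\rho_a$ and $\rho_b^2\le\frac12$. Fix $x\in(0,1)$ such that $1/(1-x)$ is not an integer, and let $T$ be large. By Theorem 3(a), Proposition 4 and (N), the least forgetting among all gating schemes that achieve a fraction $x$ of the optimal transfer is

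$$
\Theta\Big((\alpha_{\min}/\alpha_{\max})^{2/k}\Big),\qquad k=\Big\lfloor\frac1{1-x}\Big\rfloor .
$$

| Fraction of optimal transfer | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $(\frac34,\frac45)$ |
|---|---|---|---|---|
| Optimal exponent | $2$ | $1$ | $2/3$ | $1/2$ |

Nested gating attains every one of these exponents.

## 6 Breaking reciprocity

### 6.1 Activity gating combined with plasticity gating

If the plastic units of a task differ from its active units, the update no longer has the form (2). The next result measures the benefit at finite width.

Let the readouts be Markov. Let the entries of $A_t$ be independent stationary Gaussian sequences with a common variance and correlation $\rho_a^{|t-u|}$. Assume $\rho_b<\rho_a\le1$, which includes the regime that [3] identifies as harmful. Gates are binary and may have any joint distribution independent of $(A,B)$. Training runs to convergence, and $\delta,\varphi$ are now also averaged over $A$ and the gates.

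**Theorem 5.** *Let $\varepsilon$ be small and $T\ge2/\varepsilon$. The following hold with constants depending only on $\rho_a$ and $\rho_b$.*

*(a) Activity gating alone achieves $\delta\le\varepsilon$ and $\varphi\le\varepsilon$ only if $N_x\ge(1/\varepsilon)^{c/\varepsilon}$.*

*(b) Activity and plasticity gating together achieve $\delta\le\varepsilon$ and $\varphi=0$ with $N_x\le CTN_s/\varepsilon$.*

The proof is in Appendices D.2 and D.3. The gates in (b) are fixed in advance, and no data or Fisher matrix is stored. For fixed $N_s$ and $T=\lceil2/\varepsilon\rceil$, the two widths are $(1/\varepsilon)^{\Omega(1/\varepsilon)}$ and $O(\varepsilon^{-2})$.

### 6.2 Nonlinear features

Our lower bounds use the fact that the labels vary in every direction that a task fits. Nonlinear functions of a Gaussian latent add directions whose target is always zero, and these can be used to erase weights. The following example shows that this restriction cannot be dropped.

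In the Markov case, let task $t$ use three weight blocks $U_t,V_t,V_{t-1}$. Their input features are $s$, $\theta s$ and $gs+\chi(s)$, where

$$
s=A_t^+x,\qquad \chi(s)_i=(s_i^2-1)/\sqrt2,\qquad g=\rho_b(1+\theta^2)/\theta .
$$

The population loss is $\|B_t-U_t-\theta V_t-gV_{t-1}\|_F^2+\|V_{t-1}\|_F^2$. Gradient descent converges to $V_{t-1}=0$, $U_t=B_t/(1+\theta^2)$ and $V_t=\theta U_t$. Thus $\delta\le\theta^2+1/T$ and $\varphi\le\theta^4$, while the nonzero Hessian eigenvalues have ratio only $O(\theta^{-4})$. Each task writes a temporary copy of its readout, which the next task reads and then erases.

## 7 Discussion

The tradeoff found for random gating in [3] is shared by all task-dependent linear features trained by gradient descent. A better design can only exchange forgetting for range, at the rates given by Theorem 3, and these rates become very poor near optimal transfer.

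This also changes the interpretation of plasticity gating. It is ineffective alone in the wide limit, but together with activity gating it makes the interaction between tasks one-directional. More generally, a learner that attains both goals at moderate cost cannot have the form (2). It must use some further mechanism, such as selective freezing, a changing metric as in Fisher regularization, replay, erasure or feature learning.

**Limitations.** As in [3], transfer is measured before training on the new task. The lower bounds assume fixed features and labels that are isotropic within a task. The constants are not optimized, and we ran no numerical experiments. In the Markov case with general features and $N_s>1$, we determine $\Delta^*-\Delta_k$ for large $T$ only up to a factor $1-\rho_b^2$.

## Appendix A. Reciprocity

**Notation.** Put $d=TN_s$. Matrices of size $d$ are divided into $T\times T$ blocks. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $s_1\ge s_2\ge\cdots$ for singular values. Let $S$ be the block shift, so $(Sx)_t=x_{t-1}$ and $(Sx)_1=0$. Put

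$$
F_*=\sum_{j\ge1}f_jS^j,\qquad \kappa=\sum_{j\ge0}|f_j| .
$$

The covariance $\Sigma$ of $b=(b_1,\dots,b_T)$ satisfies $c_0I\preceq\Sigma\preceq\kappa^2I$, where $c_0>0$ is the minimum of the spectral density of (1).

**Errors before and after learning.** The rows of $W$ evolve separately, so consider one row $w_t$, scaled like $b_t$. Let $z_t=b_t-\Phi_t^\top w_{t-1}$ and $r_t=\Phi_t^\top w_T-b_t$. Then

$$
\mathbb E|z|^2=(\sigma^2+\delta)d,\qquad \mathbb E|r|^2=\varphi d .
$$

By (2), $w_t=\sum_{u\le t}\Phi_u\Gamma_uz_u$. Therefore

$$
b_t=z_t+\sum_{u<t}K_{tu}\Gamma_uz_u,\qquad r_t=(K_{tt}\Gamma_t-I)z_t+\sum_{u>t}K_{tu}\Gamma_uz_u .
$$

Let $F$ be strictly block lower triangular with $F_{tu}=K_{tu}\Gamma_u$. Let $\Gamma$ and $E$ be block diagonal with blocks $\Gamma_t$ and $K_{tt}\Gamma_t-I$. The matrix $E$ is symmetric, commutes with $\Gamma$, and has norm at most one. Set $G=F+E$ and define the involution $X^\dagger=\Gamma^{-1}X^\top\Gamma$. Since $K_{tu}=K_{ut}^\top$, we obtain the reciprocity relation

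$$
b=(I+F)z,\qquad r=G^\dagger z. \tag{3}
$$

**Response to the innovations.** We have $b=\sigma(I+F_*)\xi+b^-$, where $b^-$ is uncorrelated with $\xi=(\xi_1,\dots,\xi_T)$. Define

$$
M=(I+F)^{-1}(I+F_*)=I+Z,\qquad R=G^\dagger M .
$$

The matrix $Z$ is strictly block lower triangular. Hence $\det M=1$ and $\|M\|_F^2=d+\|Z\|_F^2$. Dropping the nonnegative contributions of $b^-$ to both errors gives

$$
\sigma^2\|Z\|_F^2\le\delta d,\qquad \sigma^2\|R\|_F^2\le\varphi d. \tag{4}
$$

**Features chosen after seeing the readouts.** Suppose the $N_y$ rows are independent and Gaussian, and let $\theta=5\sqrt{d/N_y}<1$. An $N_y\times d$ standard Gaussian matrix has least singular value at least $\sqrt{N_y}-\sqrt d-v$ with probability at least $1-e^{-v^2/2}$ [16]. Taking $v=\sqrt{2d}$, the empirical second moment of the rows dominates $(1-\theta)\Sigma$ with probability at least $1-e^{-d}$.

Both errors are positive semidefinite quadratic forms in $b$. On this event, simultaneously for all $(\Phi,\Gamma)$, the realized errors are at least $1-\theta$ times the expected ones. So for $N_y\gg d$, Theorems 1 and 3(a) also cover adaptive gates, with $\delta$ replaced by $\delta+O(\theta)$ and $\varphi$ by $\varphi/(1-\theta)$.

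## Appendix B. The conservation law

We prove Theorem 1. Work in an orthonormal eigenbasis of each $\Gamma_t$. Then $\Gamma$ is a multiple of $\operatorname{diag}(e^{h_i})$, with $h_i\in[0,L]$ and $L=\log\Lambda$, and

$$
(X^\dagger)_{ij}=e^{-(h_i-h_j)}X_{ji}.
$$

In this basis, each block of $F_*$ at lag $m$ is $f_m$ times an orthogonal matrix. Fix $\theta\in(0,\frac12]$ and $\ell>0$.

**Two descriptions of $G$.** Split the singular value decomposition of $Z$ at $\theta$. This gives $Z=Z_1+Z_2$ with $\|Z_1\|\le\theta$ and, by (4),

$$
\operatorname{rank}Z_2\le\nu:=\frac{\delta d}{\sigma^2\theta^2}.
$$

The matrix $J=(I+Z_1)^{-1}$ satisfies

$$
\|J\|\le(1-\theta)^{-1},\qquad \|J-I\|_F\le2\|Z\|_F,\qquad \operatorname{rank}(M^{-1}-J)\le\nu .
$$

By the definitions of $M$ and $R$,

$$
G=F_*+E+(I+F_*)(M^{-1}-I)\qquad\text{and}\qquad G=(RM^{-1})^\dagger .
$$

Put $X=F_*+E$, $Y=(I+F_*)(J-I)$ and $V=(RJ)^\dagger$. Replacing $M^{-1}$ by $J$ in both expressions yields

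$$
\operatorname{rank}\big(X-(V-Y)\big)\le2\nu,\qquad \|X\|\le\kappa,\qquad \|Y\|_F\le2\kappa\|Z\|_F. \tag{5}
$$

**Integration over plasticity thresholds.** For a matrix $U$ and $y\in\mathbb R$, let $U_y$ be the submatrix with rows $\{i:h_i>y-\ell\}$ and columns $\{j:h_j\le y\}$. Taking submatrices does not increase rank or operator norm. The Eckart–Young theorem and (5) therefore give

$$
\|X_y\|_F^2-2\nu\kappa^2\le\|(V-Y)_y\|_F^2 .
$$

The submatrix is empty unless $0\le y<L+\ell$. The entry $(i,j)$ belongs to it for a set of $y$ of length

$$
\omega_{ij}=(h_i-h_j+\ell)_+\le L+\ell .
$$

Write $\|U\|_\omega^2=\sum_{ij}\omega_{ij}U_{ij}^2$. Integrating over $[0,L+\ell]$ gives

$$
\|X\|_\omega^2\le2\nu\kappa^2(L+\ell)+(1+\theta)\|V\|_\omega^2+(1+\theta^{-1})\|Y\|_\omega^2. \tag{6}
$$

**The right side.** By (4) and (5), $\|Y\|_\omega^2\le4\kappa^2(L+\ell)\delta d/\sigma^2$. Also, $(x+\ell)_+e^{-2x}\le\frac12e^{2\ell-1}$ for all real $x$. Hence

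$$
\|V\|_\omega^2\le\tfrac12e^{2\ell-1}\|RJ\|_F^2\le\frac{e^{2\ell-1}\varphi d}{2\sigma^2(1-\theta)^2}.
$$

**The left side.** Discard the diagonal blocks of $X$ and use $\omega_{ij}\ge h_i-h_j+\ell$. Let $H_t\in[0,N_sL]$ be the sum of the $h_i$ in block $t$. The squared entries of an orthogonal matrix have unit row and column sums. So the block $(t,t-m)$ contributes at least $f_m^2(H_t-H_{t-m}+\ell N_s)$.

The sum over $t$ telescopes, and lag $m$ contributes at least

$$
f_m^2N_s\big[\ell(T-m)-mL\big].
$$

This also holds for $m\ge T$, where the expression is nonpositive. Since $\sigma^2\sum_{m\ge1}f_m^2=\Delta^*$ and $1/T\le\delta/\Delta^*$,

$$
\frac{\sigma^2}{d}\|X\|_\omega^2\ge\ell\Delta^*-\frac{L+\ell}{T}\sum_m mf_m^2\ge\ell\Delta^*-C\delta(L+\ell).
$$

**Conclusion.** Insert these estimates into (6) and use $(1+\theta)/(1-\theta)^2\le1+10\theta$. For all $\theta\in(0,\frac12]$ and $\ell>0$,

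$$
2\ell\Delta^*\le(1+10\theta)\,e^{2\ell-1}\varphi+C_0\theta^{-2}\delta(L+\ell). \tag{7}
$$

For (a), take $\ell=\frac12$ and $\theta=(\delta(L+1))^{1/3}$. The claim is trivial if $\theta>\frac12$ or $\varphi>1$. Otherwise (7) gives $\varphi\ge\Delta^*-(10+C_0)\theta$. Since $\Delta\epsilon_{TF}\le\Delta^*$, this proves (a).

For (b), take $\theta=\frac12$ and assume $4C_0\delta\le\Delta^*$. Then (7) gives $\ell\Delta^*\le6e^{2\ell-1}\varphi+4C_0\delta L$. Choosing $\ell=\frac12+4C_0\delta L/\Delta^*$ yields

$$
\varphi\ge\frac{\Delta^*}{12}\,\Lambda^{-8C_0\delta/\Delta^*}.\qquad∎
$$

## Appendix C. Hierarchies and the optimal exponent

### C.1 Optimal prediction in a hierarchy

A $k$-level hierarchy is a family of block diagonal orthogonal projections $\Pi_1,\dots,\Pi_k$ with sum $I$. Call $P$ *admissible* if it is strictly block lower triangular and $\Pi_aP\Pi_{a'}=0$ whenever $a\le a'$. Admissible matrices are closed under sums and products, and any product of $k$ of them vanishes. By definition, $\Delta_k$ is the maximum of $1-\mathbb E|b-Pb|^2/d$ over hierarchies and admissible $P$. The maximum exists by compactness, because $\Sigma\succ0$.

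**Lemma 6.** *For every hierarchy, the best admissible predictor $P_*$ satisfies $\|P_*\|\le Ck$.*

*Proof.* Fix $a$. Orthonormalize, in order of time, the components of $b_1,b_2,\dots$ at levels less than $a$. Call the resulting blocks $\zeta_1,\zeta_2,\dots$. The $t$-th block of $\Pi_aP_*b$ is the level-$a$ component of $\sum_{u<t}\mathbb E[b_t\zeta_u^\top]\zeta_u$.

The vector $\zeta_u$ has identity covariance and is a linear function of the innovations up to time $u$. Hence

$$
\|\mathbb E\,b_t\zeta_u^\top\|\le\sigma\Big(\sum_{j\ge t-u}f_j^2\Big)^{1/2}\le\sum_{j\ge t-u}|f_j| .
$$

Summing over lags, the map from $\zeta$ to $\Pi_aP_*b$ has norm at most $\sum_jj|f_j|$. Since $\zeta$ has identity covariance, this also bounds $\|\Pi_aP_*\Sigma^{1/2}\|$. Now use $\Sigma\succeq c_0I$ and sum over $a$. ∎

### C.2 Lower bound: proof of Theorem 3(a)

Suppose the claim fails. Then there is a sequence of learners, with varying $T$, $N_s$ and $\Lambda$, such that

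$$
\Delta\epsilon_{TF}\ge\Delta_k+\beta,\qquad \lambda^2\varphi\to0,\qquad\text{where }\lambda=\Lambda^{1/k}\ge1 .
$$

Let $n_X(x)$ be the fraction of singular values of $X$ that exceed $x$. Call a sequence of matrices *negligible* if $n_X(x)\to0$ for every $x>0$. Call it *tight* if $\lim_{x\to\infty}\limsup n_X(x)=0$. The standard inequalities [17]

$$
n_{X+Y}(x+y)\le n_X(x)+n_Y(y),\qquad n_{XY}(xy)\le n_X(x)+n_Y(y)
$$

show that sums and products of tight sequences are tight. They also show that negligible sequences stay negligible under sums and under multiplication by tight sequences.

**The backward influence is negligible.** Transfer is nonnegative, so $\mathbb E|z|^2\le d$ and $\|M\|_F^2\le d/\sigma^2$. Since $\det M=1$,

$$
\sum_i\log_+s_i(M^{-1})=\sum_i\log_+s_i(M)\le d/\sigma^2. \tag{8}
$$

Thus $M^{-1}$ is tight, and so is $F=(I+F_*)M^{-1}-I$. By (4), $\lambda R$ is negligible. Hence $\lambda G^\dagger=\lambda RM^{-1}$ is negligible.

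The matrix $G^\dagger$ is block triangular with the same diagonal blocks as the symmetric matrix $E$, so they have the same eigenvalues. By the product inequalities of Weyl and Horn [17], the product of the $j$ largest eigenvalue moduli of $RM^{-1}$ is at most $\prod_{i\le j}s_i(R)s_i(M^{-1})$. Together with (8), this gives

$$
s_j(E)^j\le\big(\|R\|_F^2/j\big)^{j/2}e^{d/\sigma^2}.
$$

Taking $j=\lceil\theta d\rceil$ for any fixed $\theta\in(0,1)$ shows that $s_j(E)\to0$. So $E$ is negligible.

**The learner is close to a hierarchy.** Enclose the spectrum of $\log\Gamma$ in an interval of length $\log\Lambda$ and divide it into $k$ equal parts. Let $\Pi_1,\dots,\Pi_k$ be the spectral projections, in order of decreasing plasticity. (If $\Lambda=1$, take $\Pi_1=I$.) For $a\le a'$ we have $\|\Pi_a\Gamma^{-1}\|\,\|\Gamma\Pi_{a'}\|\le\lambda$. Therefore

$$
\Pi_aG\Pi_{a'}=\Pi_a\Gamma^{-1}(G^\dagger)^\top\Gamma\Pi_{a'}
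$$

is negligible. It follows that $F-F_0$ is negligible, where $F_0=\sum_{a>a'}\Pi_aF\Pi_{a'}$ is admissible and tight.

Let $Q=(I+F)^{-1}$ and $Q_0=(I+F_0)^{-1}=\sum_{j<k}(-F_0)^j$. Then $Q_0$ is tight and $I-Q_0$ is admissible. Since $z=Qb$, we have $\|Q\|_F^2\le d/c_0$, so $Q$ is tight as well. Hence $Q_0-Q=Q(F-F_0)Q_0$ is negligible.

The learner's predictor is $P=I-Q$. Its inadmissible part is

$$
P'=\sum_{a\le a'}\Pi_aP\Pi_{a'}=\sum_{a\le a'}\Pi_a(Q_0-Q)\Pi_{a'} .
$$

This is negligible, and $\|P'\|_F^2\le\|P\|_F^2\le\|Q\|_F^2\le d/c_0$. For every $x>0$,

$$
\|P'\|_*\le xd+\big(d\,n_{P'}(x)\big)^{1/2}\|P'\|_F .
$$

Therefore $\|P'\|_*/d\to0$.

**Comparison of transfer.** Let $z_*=b-P_*b$ be the optimal error for this hierarchy. By the normal equations, $\mathbb E\langle Ub,z_*\rangle=0$ for every admissible $U$. This applies to $U=P-P'$ and to $U=P_*$. Consequently

$$
\begin{aligned}
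\mathbb E|z|^2&\ge2\,\mathbb E\langle z,z_*\rangle-\mathbb E|z_*|^2=\mathbb E|z_*|^2-2\,\mathbb E\langle P'b,z_*\rangle\\
&\ge(1-\Delta_k)d-2\|P'\|_*\,\|\Sigma\|\,\|I-P_*\| .
\end{aligned}
$$

By Lemma 6, the last term divided by $d$ tends to zero. So $\Delta\epsilon_{TF}\le\Delta_k+o(1)$, a contradiction. ∎

### C.3 Upper bound: proof of Theorem 3(b)

Take an optimal $(k+1)$-level hierarchy and its predictor $P_*$. The matrix

$$
F=(I-P_*)^{-1}-I=\sum_{j=1}^kP_*^j
$$

is admissible, and Lemma 6 bounds its norm by a constant. With $\lambda=\Lambda^{1/k}$, set

$$
\Gamma=\sum_{a=1}^{k+1}\lambda^{-a}\Pi_a,\qquad K=\Gamma^{-1}+F\Gamma^{-1}+\Gamma^{-1}F^\top .
$$

For $p\in\{\frac12,1\}$, admissibility gives

$$
\|\Gamma^pF\Gamma^{-p}\|=\Big\|\sum_{a>a'}\lambda^{-p(a-a')}\Pi_aF\Pi_{a'}\Big\|\le C\lambda^{-p}.
$$

The case $p=\frac12$ shows that $\Gamma^{1/2}K\Gamma^{1/2}\succ0$ for large $\lambda$. Let $\Phi_t$ be the $t$-th block column of $K^{1/2}$, and put $\Psi_t=\Phi_tA_t^+$. Since $K_{tt}=\Gamma_t^{-1}$, training to convergence has plasticity $\Gamma$, range at most $\Lambda$, and $E=0$.

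By (3), $z=(I-P_*)b$, so the transfer is $\Delta_{k+1}$. Also $r=(\Gamma F\Gamma^{-1})^\top z$ and $\mathbb E|z|^2\le d$. The case $p=1$ gives $\varphi\le C^2\lambda^{-2}$. ∎

### C.4 Thresholds: proof of Proposition 4

**Upper bound.** Give whole tasks the levels $1,\dots,k$ cyclically. Predict $b_t$ by $\rho_bb_{t-1}$, except at level 1. Only the $\lceil T/k\rceil$ tasks at level 1 have excess error, and each has excess $\rho_b^2$.

**General lower bound.** Let $P$ be admissible. Its first block subdiagonal $P_1$ is also admissible. Hence $P_1^k=0$ and $\dim\ker P_1\ge d/k$.

For $t\ge2$, the prediction error has coefficient $\sigma I$ on $\xi_t$ and coefficient $\sigma(\rho_bI-P_{t,t-1})$ on $\xi_{t-1}$. Its mean square therefore exceeds $\sigma^2N_s$ by at least $\sigma^2\rho_b^2\dim\ker P_{t,t-1}$. For $t=1$ the excess is $\rho_b^2N_s$. The total excess is at least $\sigma^2\rho_b^2\dim\ker P_1\ge\sigma^2\rho_b^2d/k$.

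**The case $N_s=1$.** Let $a_t$ be the level of task $t$ and put $q=\rho_b^2$. Let $t-g$ be the latest earlier task of smaller level. The best prediction is $\rho_b^gb_{t-g}$. Its excess error is $qe_t$, where $e_t=1-q^{g-1}$. If there is no such task, the excess is $qe_t$ with $e_t=1$.

Define $v_0=k$, $v_t=\min(a_t,v_{t-1}+1)$ and $j_t=v_{t-1}+1-v_t\in[0,k]$. Then $\sum_tj_t=T+k-v_T\ge T$, so it suffices to show that $e_t\ge j_t/k$.

This is clear if $j_t=0$ or $e_t=1$. Otherwise $v_t=a_t\ge2$, so $j_t\le k-1$. Moreover $v_{t-1}\le a_{t-g}+g-1\le a_t+g-2$, so $j_t\le g-1$. The function $j\mapsto1-q^j$ is concave and vanishes at $0$. By assumption it is at least $(k-1)/k$ at $j=k-1$. Hence $e_t\ge1-q^{j_t}\ge j_t/k$. ∎

## Appendix D. Task-dependent gating models

Throughout, $\gamma=\rho_b/\rho_a\le1$. The entries of $A_t$ are i.i.d. sequences with correlation $\rho_a^{|t-u|}$. We rescale them to unit variance, which changes neither the errors nor the range.

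### D.1 Nested gating: proof of (N)

Different groups use disjoint units. Number the tasks of a group $a=0,\dots,k$ and put $\lambda=\Lambda^{1/k}$. Gate $a$ has $\lfloor m\lambda^a\rfloor$ units. It consists of a random fraction $\gamma$ of gate $a-1$, together with units not used before. As $m\to\infty$, the law of large numbers gives

$$
K_{aa'}/m\to(\gamma\rho_a)^{|a-a'|}\lambda^{\min(a,a')}I=\rho_b^{|a-a'|}\lambda^{\min(a,a')}I .
$$

In this limit the range is at most $\Lambda$, and $F_{a'a}=\rho_b^{a'-a}I$ for $a'>a$. By (3), the first task of a group has $z_0=b_0$, and the others have $z_a=\sigma\xi_a$. This gives the stated value of $\delta$. Furthermore $r_a=\sum_{a'>a}(\rho_b/\lambda)^{a'-a}\sigma\xi_{a'}$, so

$$
\varphi\le\frac{(1-\rho_b^2)\rho_b^2}{\lambda^2-\rho_b^2}\le\frac{\rho_b^2}{\lambda^2}.
$$

The limiting kernel is positive semidefinite and does not involve $\rho_a$. As in C.3, it can be realized exactly by linear features for any $A_t$. ∎

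### D.2 Activity gating alone: proof of Theorem 5(a)

We first bound the range by a polynomial. With probability at least $0.9$, we have $\sum_t\|A_t\|_F^2\le10dN_x$, and this bounds every $\|K_{tt}\|$.

The least nonzero singular value of a gated $A_t$ is at least that of a $p\times p$ Gaussian submatrix with $p\le N_s$. The latter is at least $p^{-1/2}$ times the least distance from a row to the span of the other rows. Each such distance is the modulus of a standard Gaussian. So the singular value is below $x$ with probability at most $p^{3/2}x$. Taking $x=1/(10d^{3/2})$ and a union bound over tasks, the range is at most $1000d^4N_x$ with probability at least $0.8$.

Conditional on $A$ and the gates, $\delta$ and $\varphi$ are nonnegative. By Markov's inequality, each exceeds $3\varepsilon$ with probability at most $\frac13$. Hence some realization has $\delta,\varphi\le3\varepsilon$ and range at most $1000d^4N_x$.

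In this realization the final outputs $(\Phi_t^\top w_T)_t$ lie in a fixed subspace of dimension at most $N_x$. Thus $\varphi\ge c_0(1-N_x/d)$, and $d\le2N_x$ for small $\varepsilon$. The range is therefore $O(N_x^5)$. Theorem 1(b) now gives $\log N_x\ge c\,\varepsilon^{-1}\log(1/\varepsilon)$. ∎

### D.3 Activity and plasticity gating: proof of Theorem 5(b)

**Construction and retention.** Divide the units into $T$ blocks of size $m\ge2N_s+8$. On task $t$ only block $t$ is plastic. The active units are all of block $t$ and the first $m_j=\lfloor\gamma^jm\rfloor$ units of each block $t-j$. Each task is fitted exactly, and later updates change only units that are inactive for it. So $\varphi=0$.

**Forward coefficients.** Let $x_i$ and $x_i'$ be the rows of $A_u$ and $A_{u+j}$ in block $u$, written as column vectors. Put $H=\sum_{i\le m}x_ix_i^\top$. The relation $b=(I+F)z$ still holds, now with

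$$
F_{u+j,u}=\sum_{i\le m_j}x_i'x_i^\top H^{-1},\qquad x_i'=\rho_a^jx_i+(1-\rho_a^{2j})^{1/2}g_i ,
$$

where the $g_i$ are independent standard Gaussian vectors.

Fix a unit vector $v$ and let $H_1=H-x_1x_1^\top$. The Sherman–Morrison formula gives $|x_1^\top H^{-1}v|\le|x_1^\top H_1^{-1}v|$. The second inverse Wishart moment [18] is

$$
\mathbb E\,H_1^{-2}=\frac{m-2}{(m-N_s-1)(m-N_s-2)(m-N_s-4)}\,I\preceq\frac8{m^2}I .
$$

Writing $y_i=x_ix_i^\top H^{-1}v$, we obtain

$$
\mathbb E(x_1^\top H^{-1}v)^2\le8/m^2,\qquad \mathbb E|y_1|^2\le8(N_s+2)/m^2 .
$$

The difference between $F_{u+j,u}v$ and $\rho_b^jv=\rho_a^j\gamma^jv$ has three sources.

- The $y_i$ are exchangeable and sum to $v$, so their centered versions have nonpositive correlation. Thus $\mathbb E\big|\sum_{i\le m_j}y_i-(m_j/m)v\big|^2\le m_j\mathbb E|y_1|^2$.
- The terms involving the $g_i$ have mean square at most $8N_sm_j/m^2$.
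- The rounding error satisfies $|m_j/m-\gamma^j|^2\le\gamma^j/m$.

Altogether,

$$
\mathbb E\big|(F_{u+j,u}-\rho_b^jI)v\big|^2\le C\gamma^jN_s/m. \tag{9}
$$

**Transfer.** Let $z^*=(I+F_*)^{-1}b=(I-\rho_bS)b$. Then

$$
z-z^*=-(I-\rho_bS)(F-F_*)z .
$$

The vector $z_u$ depends only on $b$ and on units in blocks before $u$. It is therefore independent of the $u$-th block column of $F$, and (9) applies conditionally on it.

Write $[x]=\max_t(\mathbb E|x_t|^2/N_s)^{1/2}$. Induction on $t$ shows that $[z]$ is finite. Since $\gamma<1$, summing the square roots of (9) over $j$ gives

$$
[z-z^*]\le C\sqrt{N_s/m}\,[z]\le C\sqrt{N_s/m}\,\big(1+[z-z^*]\big).
$$

So $[z-z^*]^2\le CN_s/m$ once $m/N_s$ exceeds a constant.

We have $z_1=z_1^*$. For $t\ge2$, the vector $z_t-z_t^*$ is, given $A$, a linear function of $b_1,\dots,b_{t-1}$. It is thus orthogonal to $z_t^*=\sigma\xi_t$. Hence

$$
\delta\le\rho_b^2/T+CN_s/m .
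$$

Taking $m$ of order $N_s/\varepsilon$ gives $\delta\le\varepsilon$ with $N_x=Tm\le CTN_s/\varepsilon$. ∎
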